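# Exact Noise Limits for Bounded Feedback Experiments: Unknown Scalar Plants and a Class of Single-Input Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must an experiment be tailored to the plant in order to tolerate as much noise as possible? Peregudin and Dinh found the ceiling on energy-bounded process noise below which an amplitude-bounded input can certify a common stabilizing gain for a scalar system. Their input depends on the true plant. We remove this dependence. With exact states and zero initial state, one binary feedback rule tolerates at least the fraction $\sqrt{1-15/T}$ of the ceiling, for every scalar plant and every length $T\ge16$. No causal experiment exceeds the ceiling, and a loss of order $1/T$ is unavoidable in the worst case. No predetermined design approaches the ceiling for all drifts, although white inputs retain 90% of it asymptotically. We also treat single-input plants of any order whose eigenvalues are distinct and have modulus at least $1.273$. For these, we determine the exact ceiling for common quadratic certification by plant-informed causal experiments. A two-state family has three different causal ceilings for individual stabilizability, a common gain, and a common quadratic certificate.

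## I. Introduction

An experiment is performed because the plant is unknown, yet the best input usually depends on that plant. A limit computed with plant knowledge may therefore be out of reach in practice. This paper shows that, for scalar stabilization, feedback during the experiment can replace this knowledge, and that a predetermined input cannot.

Input design against bounded disturbances has mainly aimed at parameter accuracy [3]–[5]. Data informativity asks instead whether all models that explain a record share a control property [6]. For a given noisy record, common quadratic stabilization can be tested by matrix inequalities [7], [8]. In more than one dimension it is stronger than stabilization by a common gain [9]. Online designs are available that minimize the length of noise-free experiments [10], keep a measure of data quality from decreasing [11], or raise the input amplitude until the noise is overcome [12]. These works do not seek the largest tolerable noise at a fixed amplitude.

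The closest results are two papers of Peregudin and Dinh. The first [1] gives exact scalar ceilings for predetermined inputs chosen by an oracle that knows the plant. It leaves open the cost of not knowing the plant, the required experiment length, matching multidimensional constructions, and the gap between common gains and quadratic certificates. The second [2] introduces a *causal oracle*, which may also use feedback. Under spectral assumptions, it determines that oracle's tolerance up to constant factors, and it shows that short universal inputs retain a fixed fraction of it. The constants depend on the plant class, including a bound on the spectral radius.

Our aim is to replace such fractions by exact values. For scalar plants, we reach the common ceiling of [1] with a rule that uses neither the plant, the noise level, nor the horizon. The convergence is uniform over all plants and has the optimal order. Without feedback, the cost of an unknown plant is positive but asymptotically at most 10%. We then compute the causal oracle's tolerance for single-input plants with distinct, sufficiently unstable eigenvalues, and we separate the three stabilization requirements in dimension two.

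The rule picks each input sign so as to cancel the accumulated correlation between input and state. Greedy sign selection is classical in vector balancing [13], and a related procedure generates binary signals with a prescribed autocovariance [14]. What we prove is that this one correlation is enough to secure the full noise ceiling.

## II. Problem and Oracle-Free Noise Limits

We use the model of [1]:
$$x_{k+1}=ax_k+bu_k+w_k,\qquad x_0=0,\quad b\ne0, \tag{1}$$
with $|u_k|\le\bar u$, $\bar u>0$, and $\sum_{k<T}w_k^2\le\varepsilon^2T$. States are measured exactly and are not constrained. A real pair $(\alpha,\beta)$ is *consistent* with the record if
$$\sum_{k<T}(x_{k+1}-\alpha x_k-\beta u_k)^2\le\varepsilon^2T.$$
The set of consistent pairs may meet three requirements, called levels:

1. *Individual stabilizability:* each pair has its own gain $K$ with $|\alpha+\beta K|<1$.
2. *Common gain:* a single $K$ serves all pairs.
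3. *Common quadratic certificate:* a single $K$ and a single quadratic Lyapunov function serve all pairs.

For scalar plants, levels 2 and 3 are equivalent.

A *causal experiment* has a fixed length $T$ and chooses $u_k$ as a function of $x_0,\dots,x_k$. Predetermined inputs are a special case. The experiment *succeeds at level $i$* if requirement $i$ holds for every admissible disturbance. Its *tolerance* is the supremum of the noise levels at which it succeeds, or zero if there are none. Success at one noise level implies success at all smaller ones. Let $\Gamma_i(T)$ be the supremum of the level-$i$ tolerance over all causal experiments of length $T$, including those that use $(a,b)$. For $\bar u=1$, the benchmark of [2] is $\sup_T\Gamma_3(T)$.

Put $M=\max\{1,|a|\}$ and $s=\min\{1,\sqrt{(1+a^2)/2}\}$. By [1, Thm. 1], the supremal tolerances of plant-informed predetermined inputs, over all lengths, are
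$$\varepsilon_1^\star=\frac{|b|\bar u}{1+s},\qquad \varepsilon_2^\star=\varepsilon_3^\star=\frac{|b|\bar u}{1+M}. \tag{2}$$
We study the *balancing rule*
$$u_k=-\bar u\,\operatorname{sgn}\Bigl(x_k\sum_{j<k}u_jx_j\Bigr),\qquad \operatorname{sgn}0=1. \tag{3}$$

**Theorem 1 (Scalar limits without an oracle).** Let $a\in\mathbb R$ and $b\ne0$.

(a) If $\varepsilon\ge\varepsilon_i^\star$, no causal experiment of any length succeeds at level $i$.

(b) Rule (3) succeeds at levels 2 and 3 whenever $T\ge16$ and
$$\varepsilon<\varepsilon_2^\star\sqrt{1-15/T}. \tag{4}$$
It succeeds at level 1 whenever $\varepsilon<\frac12|b|\bar u\sqrt{1-1/T}$.

(c) For $a=0$ and every $T$, we have $\Gamma_2(T)\le\bigl(1-\frac1{4T}\bigr)\varepsilon_2^\star$.

Thus 79 samples secure 90% of the common ceiling on every plant, and 754 samples secure 99%. For $0<\eta<1$, the shortest length that secures the fraction $1-\eta$ on all plants lies between $1/(4\eta)$ and $\lceil15/\eta\rceil$, with or without plant knowledge.

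The rule also removes an obstruction found in [1, Thm. 2]. That theorem shows that the best level-1 tolerance of predetermined inputs tends to $|b|\bar u/(1+\sqrt{(1+a^2)/2})$ as $T\to\infty$. This value equals $\varepsilon_1^\star$ for $|a|\le1$ and is smaller otherwise. Rule (3) approaches $\varepsilon_1^\star$ for all $|a|\ge1$. Hence $\Gamma_i(T)\to\varepsilon_i^\star$ for every drift and all three levels.

*Proof outline.* The converse uses disturbances proportional to the current input, which apply equally to feedback experiments. For achievability, we bound the energy of a failing record in two ways. The first bound is effective when the state is large. The second loses only a multiple of the squared final state. Joining them at the last time the state is small keeps the total loss below an absolute constant. Section V shows why feedback is needed. Section VI applies balancing to the modes of a larger plant.

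## III. Record Geometry and Causal Impossibility

Divide states and disturbances by $|b|\bar u$, and put $q_k=\operatorname{sgn}(b)u_k/\bar u$ and $\delta=\varepsilon/(|b|\bar u)$. The requirements are unaffected. With $x=(x_0,\dots,x_{T-1})^\top$ and $y=(x_1,\dots,x_T)^\top$, the record satisfies
$$y=ax+q+v,\qquad |q_k|\le1,\qquad \|v\|\le d:=\delta\sqrt T .$$
Consistency now means $\|y-\alpha x-\beta q\|\le d$.

Part (a) of the next lemma and the case $r=0$ of part (b) are [1, Lem. 1]. Section V needs the case $r\neq0$.

**Lemma 1 (Separation and its converse).** Let $r$ be the component of $y$ orthogonal to $x$ and $q$.

(a) A common gain exists if $\|x-\lambda y\|>d$ for all $|\lambda|\le1$.

(b) No common gain exists if $\|x-\lambda y\|^2+(1-\lambda^2)\|r\|^2\le d^2$ for some $|\lambda|\le1$.

*Proof:* (a) Let $h$ be the shortest vector of the segment $\{x-\lambda y:|\lambda|\le1\}$. Then $h^\top(x\pm y)\ge\|h\|^2$, so $h^\top x\ge\|h\|^2+|h^\top y|$. Set $K=h^\top q/h^\top x$. Multiplying a consistent residual by $h^\top$ gives
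$$|\alpha+\beta K|\,h^\top x\le|h^\top y|+d\|h\|<h^\top x .$$

(b) Write $y=a_0x+b_0q+r$ and $e=x-\lambda y$. The pairs $\bigl(\pm1+(1\mp\lambda)a_0,\ (1\mp\lambda)b_0\bigr)$ have residuals $\mp e+(1\mp\lambda)r$. Since $e^\top r=-\lambda\|r\|^2$, both residuals have squared norm $\|e\|^2+(1-\lambda^2)\|r\|^2$. Both pairs are therefore consistent. Their closed-loop coefficients are $\pm1+(1\mp\lambda)(a_0+b_0K)$. The first is at least $1$ if $a_0+b_0K\ge0$, and otherwise the second is at most $-1$. $\square$

We now prove Theorem 1(a), following the constructions of [1]. Against any causal experiment, the recursion $v_k=-\gamma q_k$ defines a disturbance that is admissible when $0\le\gamma\le\delta$. It gives $y-ax=(1-\gamma)q$ and $r=0$. Because $x_0=0$, every record satisfies
$$\|y-\lambda x\|^2=\|x-\lambda y\|^2+(1-\lambda^2)x_T^2, \tag{5}$$
$$\|y-ax\|^2=\tfrac{(1+a)^2}4\|y-x\|^2+\tfrac{(1-a)^2}4\|y+x\|^2+\tfrac{1-a^2}2x_T^2. \tag{6}$$

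For levels 2 and 3, take $\gamma=1/(1+M)$. If $|a|\le1$, use $\lambda=a$ in (5). If $|a|>1$, use $\lambda=1/a$, for which $x-\lambda y=-(y-ax)/a$. In both cases $\|x-\lambda y\|\le\gamma\sqrt T$, and Lemma 1(b) applies.

For level 1, take $\gamma=1/(1+s)$. If $|a|\ge1$, the unstabilizable pair $(a,0)$ is consistent. If $|a|<1$, the first two weights in (6) add up to $s^2$. One of the pairs $(\pm1,0)$ then has residual norm at most $(1-\gamma)\sqrt T/s=\gamma\sqrt T$.

For Theorem 1(c), let $a=\lambda=0$ and $\gamma=\sqrt{T-1}/(\sqrt T+\sqrt{T-1})$. Then $\|x\|\le(1-\gamma)\sqrt{T-1}=\gamma\sqrt T$, so the experiment fails at $\delta=\gamma$. The claim follows from
$$2\gamma=1-(\sqrt T+\sqrt{T-1})^{-2}\le1-\frac1{4T}.$$

## IV. A Feedback Rule That Serves Every Plant

### A. Balanced records and individual stabilizability

Let $S_N=\sum_{k<N}q_kx_k$. Whatever the sign of $b$, rule (3) gives $|q_k|=1$ and $S_kq_kx_k\le0$. Hence $|S_{k+1}|\le\max\{|S_k|,|x_k|\}$, and for $N\ge1$
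$$|S_N|\le\max_{k<N}|x_k|. \tag{7}$$
In particular $S_N^2\le\sum_{k<N}x_k^2$. For all real $\alpha,\beta$ and all $N$, it follows that
$$\sum_{k<N}(\alpha q_k+\beta x_k)^2\ge\alpha^2N+2\alpha\beta S_N+\beta^2S_N^2\ge\alpha^2(N-1). \tag{8}$$

An unstabilizable scalar pair has the form $(\alpha,0)$. If such a pair is consistent, then
$$\sqrt{T-1}\le\|q+(a-\alpha)x\|=\|(y-\alpha x)-v\|\le2\delta\sqrt T .$$
This proves the level-1 statement of Theorem 1(b).

### B. Common certification: a uniform energy bound

The difficulty at level 2 is the terminal term in (5). The final state can be large, especially for drifts near or beyond $\pm1$. The next lemma controls its effect uniformly in $a$.

**Lemma 2 (Energy of a balanced record).** Every record produced by (3) satisfies, for all $|\lambda|\le1$,
$$(1+M)\bigl(\|v\|^2+M\|x-\lambda y\|^2\bigr)\ge T-15 .$$

*Proof:* Put $e=x-\lambda y$ and
$$c_k=(1+M)(v_k^2+Me_k^2),\qquad \kappa=1-\lambda a,\qquad \rho=\frac{M(1+M)}{1+M\lambda^2}.$$

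*Two estimates.* Since $e_k+\lambda v_k=\kappa x_k-\lambda q_k$, the Cauchy–Schwarz inequality gives
$$c_k\ge\rho(\lambda q_k-\kappa x_k)^2. \tag{9}$$
Note that $1-\rho\lambda^2=(1-M^2\lambda^2)/(1+M\lambda^2)$. If $M|\lambda|\ge1$, then $\rho\lambda^2\ge1$, and (8) gives $\sum_kc_k\ge T-1$.

From now on let $M|\lambda|<1$. Then
$$\kappa\ge1-M|\lambda|>0,\qquad \rho\ge M^2,\qquad \rho|\lambda|\le M. \tag{10}$$
The last inequality is equivalent to $(1-|\lambda|)(1-M|\lambda|)\ge0$. Put $g=y-\lambda x$ and
$$p=v+Mg=(1+M)y-(a+M\lambda)x-q .$$
We have $(1+M)(v_k^2+Mg_k^2)=M(g_k-v_k)^2+p_k^2$ and $g-v=q+(a-\lambda)x$. Applying (5) and (8) to the first $N$ samples yields
$$\sum_{k<N}c_k\ge M(N-1)+\sum_{k<N}p_k^2-M(1+M)(1-\lambda^2)x_N^2. \tag{11}$$

*The last small state.* Define
$$t=\frac{1-M^2\lambda^2}{M(1-\lambda^2)}\in(0,1/M].$$
This weight is chosen so that $tM+(1-t)\rho\lambda^2=1$. Call $x_k$ *small* if $\rho(\lambda^2+\kappa^2x_k^2)<1$, or equivalently if $M(1+M)\kappa^2x_k^2<1-M^2\lambda^2$. The state $x_0$ is small. Let $N\le T$ be the last index of a small state. By (10),
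$$tM(1+M)(1-\lambda^2)x_N^2\le\frac{(1-M^2\lambda^2)^2}{M\kappa^2}\le4 .$$
On the samples $k<N$, use (11) with weight $t$ and (9) with weight $1-t$. On the remaining samples use (9) alone. This gives
$$\begin{aligned}\sum_{k<T}c_k\ge{}&N-5+t\sum_{k<N}p_k^2+(1-t)\rho\kappa^2\sum_{k<N}x_k^2\\&+\sum_{k=N}^{T-1}\rho(\lambda^2+\kappa^2x_k^2)-2\rho\lambda\kappa(S_T-tS_N).\end{aligned} \tag{12}$$
In the last sum, every term with $k>N$ is at least one.

*The largest state.* Let $j<T$ maximize $|x_j|$, and put $z=\kappa|x_j|$. By (7) and (10), the final term of (12) is at least $-2M(1+t)z$.

If $j>N$, the term with index $j$ is at least $M^2z^2$. Hence
$$\sum_kc_k\ge T-7+M^2z^2-4Mz\ge T-11 .$$

Now let $j\le N$. The term containing $x_j^2$ contributes at least $(1-t)M^2z^2$. Moreover,
$$1+M\mp(a+M\lambda)-\kappa=(M\mp a)(1\mp\lambda)\ge0 .$$
For $j\ge1$, this and $|x_{j-1}|\le|x_j|$ give $|p_{j-1}|\ge z-1$. Thus $\sum_{k<N}p_k^2\ge z^2-2z$. The same inequality holds for $j=0$, where $z=0$. Therefore
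$$\begin{aligned}\sum_kc_k&\ge T-6+[t+(1-t)M^2]z^2-2[t+(1+t)M]z\\&\ge T-6-\frac{[t+(1+t)M]^2}{t+(1-t)M^2}.\end{aligned}$$
The fraction increases with $t$. At $t=1/M$ it is at most $9$, because
$$9(M^4-M^3+M)-(M^2+M+1)^2=(M-1)^2(8M^2+5M-1)\ge0 .\qquad\square$$

Suppose a record of rule (3) has no common gain. Lemma 1(a) gives some $|\lambda|\le1$ with $\|x-\lambda y\|\le d$. Lemma 2 then gives $(1+M)^2\delta^2T\ge T-15$, contrary to (4). This completes the proof of Theorem 1. The gain of Lemma 1(a) is computed from the record alone.

## V. Predetermined Inputs and the Cost of an Unknown Plant

A *design* is a family of predetermined bounded inputs, indexed by an unbounded set of lengths $T$ and used for all plants. We extend each input by zero outside $0\le k<T$. A design is *white* if $T^{-1}\sum_ku_ku_{k+j}$ tends to $\bar u^2$ for $j=0$ and to zero for each $j\ge1$. The prefixes of almost every sequence of independent uniform signs, scaled by $\bar u$, form a white design.

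**Theorem 2 (Predetermined designs).** Consider the level-2 tolerance for the scalar plant (1) as $T\to\infty$.

(a) No design has tolerance converging to $\varepsilon_2^\star$ for every $a\in[0,1]$, even if $b$ is fixed and known.

(b) For each fixed plant, the tolerance of a white design has lower limit at least $0.9\,\varepsilon_2^\star$. It converges to $\varepsilon_2^\star$ if $|a|\ge3$.

Part (b) uses the following estimate, proved in the Appendix. Write $D_\lambda(\omega)=1+\lambda^2-2\lambda\cos\omega$.

**Lemma 3 (White-spectrum energy).** For $|\lambda|\le1$, let
$$I_\lambda=\frac1{2\pi}\int_0^{2\pi}\frac{D_\lambda}{D_\lambda+D_a/M}\,d\omega .$$
Then $(1+M)I_\lambda\ge0.81$. If $M\ge3$, then $(1+M)I_\lambda\ge1$.

*Proof of Theorem 2:* (a) Suppose such a design exists. We show that the stable drifts force it to be white, and that white designs fail at $a=1$.

Pass to a subsequence along which $T^{-1}\sum_kq_kq_{k+j}\to R_j$ for all $j\ge0$. Fix $a\in[0,1)$, and let $\xi_k=\sum_{j\ge1}a^{j-1}q_{k-j}$ be the noise-free response. With $C(a)=\sum_{j\ge1}a^{j-1}R_j$,
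$$\limsup_T T^{-1}\|q+(a-\lambda)\xi\|^2\le R_0+2(a-\lambda)C(a)+\frac{(a-\lambda)^2}{(1-a)^2}.$$
If $R_0<1$ or $C(a)\neq0$, some $\lambda$ near $a$ makes the right side smaller than $\sigma^2$, where $0<\sigma<1$. Take $v=-\gamma q$ with $\gamma=\sigma/(1+\sigma)<1/2$. For large $T$, identity (5) gives
$$\|x-\lambda y\|\le(1-\gamma)\|q+(a-\lambda)\xi\|\le\gamma\sqrt T .$$
By Lemma 1(b), the normalized tolerance is at most $\gamma$, a contradiction. Hence $R_0=1$ and the power series $C$ vanishes on $[0,1)$. The subsequence is therefore white.

Now let $a=1$ and $\tau=0.108$, and define
$$h_j=3\tau(2/3)^{j-1}\quad(j\ge1),\qquad h_j=-2\tau(2/3)^{-j}\quad(j\le0).$$
Since the input is predetermined, a disturbance can produce $x_0=0$ and $x_k=\sum_jh_jq_{k-j}$ for $1\le k\le T$. For a bounded white input, the mean square output of an absolutely summable filter tends to the sum of the squared filter coefficients. The single exceptional value $x_0$ does not affect this limit. Summing two geometric series, we find that $T^{-1}\|\alpha y+\beta x-\gamma q\|^2$ tends to
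$$\bigl((3\alpha-2\beta)\tau-\gamma\bigr)^2+\tfrac95(2\alpha+3\beta)^2\tau^2+\tfrac45(3\alpha+2\beta)^2\tau^2$$
for all real $\alpha,\beta,\gamma$. In particular,
$$\begin{aligned}T^{-1}\|v\|^2&\to(1-5\tau)^2+2.6\tau^2<0.242,\\ T^{-1}\|x-0.4y\|^2&\to19.464\tau^2,\\ T^{-1}\|y-0.8x-4.6\tau q\|^2&\to1.856\tau^2 .\end{aligned}$$
The last norm is at least $\|r\|$, and $(19.464+0.84\cdot1.856)\tau^2<0.246<0.496^2$. By Lemma 1(b) with $\lambda=0.4$, the design fails at $\delta=0.496$ for all large $T$ in the subsequence. This contradicts convergence to $1/2$.

(b) We use the dual bound of [1]. Let $\mathcal S$ be the shift matrix with $x=\mathcal Sy$, and put $F=I-a\mathcal S$ and $\tilde F=\mathcal S-\lambda I$. These matrices commute, so $e=x-\lambda y$ satisfies $Fe-\tilde Fv=\tilde Fq$. For every $h\in\mathbb R^T$, Young's inequality gives
$$\|v\|^2+M\|e\|^2\ge2h^\top\tilde Fq-\|\tilde F^\top h\|^2-M^{-1}\|F^\top h\|^2. \tag{13}$$

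Suppose a white design fails at $\delta$ for infinitely many $T$. Lemma 1(a) supplies $\lambda_T$ for which the left side of (13) is at most $(1+M)\delta^2T$. We may assume $\lambda_T\to\lambda$. Let $h$ be the response to $q$ of a fixed real two-sided filter of finite length, with frequency response $H$. Dividing (13) by $T$ and taking limits gives
$$(1+M)\delta^2\ge\frac1{2\pi}\int_0^{2\pi}\Bigl[2\operatorname{Re}\bigl(\bar H(e^{-i\omega}-\lambda)\bigr)-(D_\lambda+D_a/M)|H|^2\Bigr]d\omega .$$
Trigonometric polynomials are dense in $L^2((D_\lambda+D_a/M)\,d\omega)$. Completing the square therefore shows that the supremum over $H$ is $I_\lambda$. Lemma 3 gives $(1+M)\delta\ge0.9$, and $(1+M)\delta\ge1$ if $M\ge3$. Theorem 1(a) provides the matching upper bound. $\square$

## VI. Exact Limits in Higher Dimensions

Consider $x_{k+1}=Ax_k+Bu_k+w_k$ with $x_k\in\mathbb R^n$, $x_0=0$, and a single input. Absorb $\bar u$ into $B$, so that $|u_k|\le1$. As in [1], [2], the matrix $W=[w_0\ \cdots\ w_{T-1}]$ and the residual matrices of consistent pairs are bounded by $\varepsilon\sqrt T$ in spectral norm. Any real pair $(A',B')$ may be consistent. The three levels and $\Gamma_i(T)$ are defined as before, with Schur stability.

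For $G\in\mathbb R^n$, let
$$\mathcal B_\varepsilon(G)=\{(A,G'):G'\in\mathbb R^n,\ \|G'-G\|\le\varepsilon\}.$$
Let $\theta_i$ be the supremum of the $\varepsilon$ such that $\mathcal B_\varepsilon(G)$ meets requirement $i$ for every $G$ with $\|G-B\|\le\varepsilon$. We set $\theta_i=0$ if there is no such $\varepsilon$. This definition involves no experiment and no horizon. Let $\mu$ be the smallest modulus of an eigenvalue of $A$.

**Theorem 3 (Single-input limits).**

(a) For every single-input plant, $\Gamma_i(T)\le\theta_i$ for all $T$ and $i$.

(b) Suppose $A$ has $n$ distinct eigenvalues. Then
$$\lim_{T\to\infty}\Gamma_i(T)=\sup_T\Gamma_i(T)=\theta_i$$
in each of the following cases:

- $i=3$ and $\mu^2\ge(1+\sqrt5)/2$, which holds if $\mu\ge1.273$;
- $i=2$ and $\mu^2\ge2+\sqrt5$;
- $i=1$, $\mu^2\ge2$, and all eigenvalues are real. Here $\theta_1=\frac12\min_\ell|\ell B|$, over the real unit left eigenvectors $\ell$.

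(c) If $\mu>1$, then $\theta_3$ is the supremum of the $\varepsilon$ for which
$$\sum_{j\ge1}A^{-j}GG^\top(A^{-j})^\top\succ\varepsilon^2\sum_{j\ge0}A^{-j}(A^{-j})^\top \tag{14}$$
holds for every $G$ with $\|G-B\|\le\varepsilon$.

For $n=1$, condition (14) reads $|G|>\varepsilon|a|$ and returns the common ceiling (2). The results for levels 2 and 3 include plants without real eigenvalues, to which the bound of [1, Cor. 1] does not apply.

### A. Forcing every mode to grow

Growth of all modes reveals $A$, as is familiar from stochastic identification of explosive systems [15]. An adversarial disturbance may instead try to hold one mode near zero. Balancing makes this too expensive.

**Lemma 4 (Modal balancing).** Let $A$ have distinct eigenvalues and $\mu>1$. Fix $\varepsilon'>0$. Suppose that, whenever $\|G-B\|\le\varepsilon'$, the set $\mathcal B_{\varepsilon'}(G)$ meets requirement $i$ and
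$$(|a|^2-1)|\ell G|^2\ge\varepsilon'^2 \tag{15}$$
for every eigenvalue $a$ and corresponding complex unit left eigenvector $\ell$. Then $\liminf_T\Gamma_i(T)\ge\varepsilon'$.

*Proof:* Fix $\varepsilon<\varepsilon'$. All estimates below are uniform over admissible disturbances. Let $L$ be an invertible matrix whose rows are unit left eigenvectors. Obtain $\zeta_k$ from $Lx_k$ by replacing each entry of modulus greater than $T^{3/4}$ by zero. Choose $u_k\in\{-1,1\}$ to minimize $\|\sum_{j\le k}u_j\zeta_j\|$. By the parallelogram law,
$$\Bigl\|\sum_{k<N}u_k\zeta_k\Bigr\|^2\le\sum_{k<N}\|\zeta_k\|^2\qquad(N\le T). \tag{16}$$

*The correlations are small.* A mode $z_k=\ell x_k$ obeys $z_{k+1}=az_k+f_k$ with $\|f\|=O(\sqrt T)$. For $k\le N$,
$$z_k=a^{k-N}z_N-\sum_{j=k}^{N-1}a^{k-j-1}f_j. \tag{17}$$
As a sequence in $k$, the sum has Euclidean norm at most $\|f\|/(|a|-1)=O(\sqrt T)$. Apply (17) with $N$ the last index up to $T$ at which $|z_N|\le T^{3/4}$. It gives $\sum_{k\le N}|z_k|^2=O(T^{3/2})$. After that index, the corresponding entry of $\zeta_k$ vanishes. By (16), all partial sums of $u_k\zeta_k$ are therefore $O(T^{3/4})$.

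*Every mode escapes.* Suppose some mode has $|z_T|\le T^{3/4}$. For large $T$ we have $(|a|-1)T^{3/4}>\|f\|$, so a mode that exceeds $T^{3/4}$ stays above it. Our mode is thus never truncated, and $\sum_{k\le T}|z_k|^2=O(T^{3/2})$. Hence some $N\in[T-T^{3/4},T]$ has $|z_N|^2=O(T^{3/4})$.

In this step, restrict $u$ and $W$ to their first $N$ samples. Put $G=B+Wu/N$ and $W_\perp=W(I-uu^\top/N)$. For large $T$ we have $\|G-B\|\le\varepsilon\sqrt{T/N}\le\varepsilon'$. The rows $\xi=(z_0,\dots,z_{N-1})$ and $\eta=(z_1,\dots,z_N)$ satisfy
$$\eta=\ell G\,u^\top+(a\xi+\ell W_\perp).$$
Here $W_\perp u=0$, $\xi u=o(T)$, and $\|\eta\|^2=\|\xi\|^2+o(T)$. Taking squared norms and maximizing over $\xi$ gives
$$N|\ell G|^2=\|\xi\|^2-\|a\xi+\ell W_\perp\|^2+o(T)\le\frac{\|\ell W_\perp\|^2}{|a|^2-1}+o(T).$$
Since $\|\ell W_\perp\|^2\le\varepsilon^2T$, this contradicts (15) for large $T$. Thus every entry of $Lx_T$ exceeds $T^{3/4}$ in modulus.

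*The consistent set.* Return to the full record. Let $X=[x_0\ \cdots\ x_{T-1}]$, $D=\operatorname{diag}(Lx_T)$, and $Z=D^{-1}LX$. By (17) with $N=T$, we have $\|Z-V\|=O(T^{-1/4})$, where $V_{jk}=a_j^{k-T}$ and $a_1,\dots,a_n$ are the eigenvalues. The last $n$ columns of $V$ form a fixed invertible Vandermonde matrix, and $\|Vu\|=O(1)$. Hence $\|Zu\|=O(T^{1/4})$. With $\Pi=I-uu^\top/T$, the $n$th singular value of $Z\Pi$ is therefore bounded away from zero.

A consistent pair $(A',B')$ has residual
$$E=HZ+(B-B')u^\top+W,\qquad H=(A-A')L^{-1}D .$$
Multiplying by $\Pi$ gives $\|H\|=O(\sqrt T)$, and so $\|A'-A\|=O(T^{-1/4})$. Multiplying by $u/T$ gives $\|B'-G\|\le\varepsilon+O(T^{-1/4})$, where now $G=B+Wu/T$ and $\|G-B\|\le\varepsilon$. All consistent pairs thus lie within $O(T^{-1/4})$ of $\mathcal B_\varepsilon(G)$.

If a compact set of pairs meets one of the three requirements, so does a neighborhood of it, because the defining conditions are open. Since $G$ ranges over a compact set, one neighborhood radius serves all the sets $\mathcal B_\varepsilon(G)$. The experiment therefore succeeds for all large $T$. $\square$

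This experiment uses the eigenvectors of $A$. Random signs avoid that dependence, in exchange for a weaker guarantee. Suppose the $u_k$ are independent uniform signs and each $w_k$ depends only on $u_0,\dots,u_k$. The partial sums of $u_k\zeta_k$ then form a martingale with second moment $O(T^{3/2})$. By Doob's inequality, they stay below $T^{7/8}$ in norm with probability $1-O(T^{-1/4})$. The proof needs only a bound of order $o(T)$, so the record meets requirement $i$ with that probability.

### B. Certificates for an uncertain input vector

The next lemma is a state-feedback calculation of a standard kind. We use Petersen's lemma [16], [8] in the following form. Let $\Omega=\Omega^\top$, $E$, and $F$ be real. If $\Omega+E\Delta F+(E\Delta F)^\top\succ0$ for all real $\Delta$ with $\|\Delta\|\le1$, then $\Omega-tEE^\top-t^{-1}F^\top F\succ0$ for some $t>0$.

**Lemma 5 (A Gramian test).** Let $\mu>1$ and $\varepsilon>0$. Then $\mathcal B_\varepsilon(G)$ has a common quadratic certificate if and only if (14) holds.

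*Proof:* We show that both statements are equivalent to the existence of $Q\succ0$ with
$$A(Q+\varepsilon^2I)A^\top\prec Q+GG^\top. \tag{18}$$

The map $\mathcal L(Y)=\sum_{j\ge1}A^{-j}Y(A^{-j})^\top$ preserves positive definiteness and is the inverse of $Q\mapsto AQA^\top-Q$. Condition (14) says that $\mathcal L(GG^\top-\varepsilon^2AA^\top)\succ0$. Applying $\mathcal L$ to (18) gives this inequality. Conversely, under (14), the matrix $Q=\mathcal L(GG^\top-\varepsilon^2AA^\top-\nu I)$ is positive definite and solves (18) for small $\nu>0$.

After inverting the Lyapunov matrix, a certificate consists of $K$ and $P\succ0$ with $(A+G'K)P(A+G'K)^\top\prec P$ throughout $\mathcal B_\varepsilon(G)$. Put $Y=KP$, take a Schur complement, and apply Petersen's lemma with $E=[\varepsilon I\ \ 0]^\top$ and $F=[0\ \ Y]$. After dividing $P$ and $Y$ by $t$,
$$\begin{bmatrix}P-\varepsilon^2I&AP+GY\\(AP+GY)^\top&P-Y^\top Y\end{bmatrix}\succ0 .$$
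Thus $Q=P-\varepsilon^2I\succ0$. At the vector $(\xi,-A^\top\xi)$, this quadratic form equals
$$\xi^\top(Q+GG^\top-APA^\top)\xi-(G^\top\xi+YA^\top\xi)^2,$$
which proves (18).

Given (18), put $P=Q+\varepsilon^2I$, $C=[Q^{1/2}\ \ G]$, and $K=-G^\top(CC^\top)^{-1}A$. Then $APA^\top\preceq\sigma CC^\top$ for some $\sigma<1$, and
$$A+(G+\Delta)K=[Q^{1/2}\ \ {-\Delta}]\,C^\top(CC^\top)^{-1}A=:A_\Delta .$$
Since $C^\top(CC^\top)^{-1}C\preceq I$, we obtain $A_\Delta PA_\Delta^\top\preceq\sigma(Q+\Delta\Delta^\top)\prec P$ whenever $\|\Delta\|\le\varepsilon$. $\square$

*Proof of Theorem 3:* For (a), let $\|G-B\|\le\varepsilon$. The disturbance $w_k=(G-B)u_k$ is admissible against every causal experiment, and it makes all of $\mathcal B_\varepsilon(G)$ consistent. Success at $\varepsilon$ therefore implies $\varepsilon\le\theta_i$. Actuator perturbations also enter the upper bound of [2]. Part (c) is Lemma 5.

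For (b), let $0<\varepsilon'<\theta_i$ and $\|G-B\|\le\varepsilon'$. Then $\mathcal B_{\varepsilon'}(G)$ meets requirement $i$. By Lemma 4, it suffices to verify (15).

At level 3, multiply (14) by $\ell$ on the left and $\ell^*$ on the right. This gives $|\ell G|>\varepsilon'|a|$, and our assumption gives $|a|^2(|a|^2-1)\ge1$.

At level 1 with real eigenvalues, the Hautus test shows that all pairs in $\mathcal B_{\varepsilon'}(G)$ are stabilizable exactly when $|\ell G|>\varepsilon'$ for every $\ell$. This yields the formula for $\theta_1$, and it yields (15) when $a^2\ge2$.

At level 2 we use the conformal mapping argument of gain-margin theory [17]. Let $K$ be a common gain and $\Phi(z)=K(zI-A-GK)^{-1}$. Take a real vector $\Delta$ with $\|\Delta\|=\varepsilon'$. For $|z|\ge1$ and $t\in[-1,1]$, stability gives
$$1-t\Phi(z)\Delta=\frac{\det(zI-A-(G+t\Delta)K)}{\det(zI-A-GK)}\ne0 .$$
So $\nu\mapsto\Phi(1/\nu)\Delta$ is analytic in the unit disc, vanishes at zero, and omits the rays $(-\infty,-1]$ and $[1,\infty)$. The function $2\nu/(1+\nu^2)$ maps the disc conformally onto the complement of these rays. Schwarz's lemma therefore gives $|\Phi(a)\Delta|\le2|a|/(|a|^2-1)$.

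The identity $\ell(aI-A-GK)=-\ell GK$ shows that $\ell=-(\ell G)\Phi(a)$. Choose $\Delta$ along the longer of $\operatorname{Re}\ell$ and $\operatorname{Im}\ell$, so that $|\ell\Delta|\ge\varepsilon'/\sqrt2$. Then
$$(|a|^2-1)|\ell G|^2\ge\varepsilon'^2\,\frac{(|a|^2-1)^3}{8|a|^2}.$$
The fraction is at least one when $|a|^2\ge2+\sqrt5$. $\square$

### C. Separating the three requirements

**Corollary 1 (Three distinct ceilings).** Let $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, $A=aJ$ with $a\ge\sqrt3$, and $\|B\|=1$. Put $c=\sqrt{1+a^2}$. Then $\lim_T\Gamma_i(T)=\sup_T\Gamma_i(T)=\theta_i$ for $i=1,2,3$, where
$$\theta_1=\frac12\ >\ \theta_2=\frac{2a}{4a+(a^2-1)(a+c)}\ >\ \theta_3=\frac1{1+ac}.$$

*Proof:* Put $g=\|G\|$. For $\varepsilon\le1$, its least value over $\|G-B\|\le\varepsilon$ is $1-\varepsilon$. A pair $(A,G')$ is stabilizable exactly when $G'\ne0$, so $\theta_1=1/2$. Since $|\ell G|^2=g^2/2$, condition (15) holds for all $\varepsilon'\le1/2$. Lemma 4 and Theorem 3(a) now give the three limits.

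The left side of (14) has least eigenvalue $g^2/(a^4-1)$, and the right side is $\varepsilon^2a^2I/(a^2-1)$. The level-3 condition is therefore $g>\varepsilon ac$, which gives $\theta_3$.

At level 2, put $(p_1,p_2)=(KG',KJG')$. The closed-loop matrix has trace $p_1$ and determinant $a^2-ap_2$. It is Schur exactly in the triangle
$$p_2>a-1/a,\qquad |p_1|+ap_2<c^2,$$
whose inradius is $2/(a+c)$. As $G'$ varies, $(p_1,p_2)$ fills a disc of radius $\varrho=\varepsilon\|K\|$, centered at distance $g\|K\|$ from the origin. For $G\ne0$, any center can be obtained by a choice of $K$. If the disc lies in the triangle, then $\varrho<2/(a+c)$ and $g\|K\|>a-1/a+\varrho$. Hence
$$g/\varepsilon>1+(a-1/a)(a+c)/2 .$$
Discs concentric with the incircle realize every such ratio. This gives $\theta_2$. Finally, $1/\theta_3-1/\theta_2=c^2(c-a)/(2a)>0$. $\square$

For $a=\sqrt3$ the three ceilings are $0.5$ and approximately $0.241$ and $0.224$. Strictly between the last two, some experiment guarantees a common gain, but no causal experiment guarantees a common quadratic certificate.

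## VII. Conclusion and Future Work

For scalar plants, either plant knowledge or feedback suffices to approach the common ceiling. Having both does not raise it. Having neither lowers the asymptotic tolerance for some drift, by at most 10%. The balancing rule stores one number, and its required length is optimal up to a constant factor.

The best constant in (4) and the exact worst-case fraction for predetermined designs remain open. Theorem 3 gives only an upper bound for plants with stable, weakly unstable, or repeated eigenvalues, and we do not claim that its spectral thresholds are sharp. Plants with several inputs are not covered. The multidimensional experiment also relies on large states, so state constraints would require a different construction.

## Appendix: The White-Spectrum Estimate

We prove Lemma 3 by reducing the integral to an average over two angles.

*Reduction to two vectors.* Put $a'=a/M^2\in[-1,1]$, so that $D_a=M^2D_{a'}$. Let the vectors
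$$P_\pm=\bigl(\sqrt M(1\pm a'),\ 1\pm\lambda\bigr)$$
have lengths $L_\pm$ and polar angles $\psi_\pm\in[0,\pi/2]$. Their sum $2(\sqrt M,1)$ has angle $\phi\le\pi/4$, with $\sin^2\phi=1/(1+M)$. For every real $t$,
$$D_t=(1-t)^2\cos^2(\omega/2)+(1+t)^2\sin^2(\omega/2).$$
The denominator of the integrand is therefore $L_-^2\cos^2(\omega/2)+L_+^2\sin^2(\omega/2)$.

If $P_+$ and $P_-$ are linearly dependent, the integrand equals $\sin^2\phi$ almost everywhere and the lemma holds. Otherwise, the functions $\cos^2(\omega/2)$ and $\sin^2(\omega/2)$, divided by this denominator, have means $1/(L_-(L_-+L_+))$ and $1/(L_+(L_-+L_+))$. Thus
$$I_\lambda=\frac{L_-\sin^2\psi_-+L_+\sin^2\psi_+}{L_-+L_+}.$$

*Bounding the deficit.* In some order, the two angles are $\phi+\alpha$ and $\phi-\beta$, with $0<\alpha\le\pi/2-\phi$ and $0<\beta\le\phi$. The corresponding lengths are proportional to $\sin\beta$ and $\sin\alpha$. Using $\sin^2\psi-\sin^2\phi=\sin(\psi-\phi)\sin(\psi+\phi)$, we obtain
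$$\sin^2\phi-I_\lambda=\frac{\sin\alpha\sin\beta}{\sin\alpha+\sin\beta}\bigl[\sin(2\phi-\beta)-\sin(2\phi+\alpha)\bigr].$$
Here $\sin(2\phi-\beta)\le\sin2\phi\cos\beta$. By concavity, $\sin(2\phi+\alpha)\ge\min\{\sin2\phi,\cos\phi\}$. If $M\ge3$, this minimum is $\sin2\phi$, and so $I_\lambda\ge\sin^2\phi$.

If $1\le M<3$, the minimum is $\cos\phi$. Put $\sigma=\sin\phi>1/2$ and $p=\sin\beta$. Since $\cos\beta\le1-p^2/2$,
$$\sin^2\phi-I_\lambda\le\cos\phi\,\max_{p\ge0}\,p(2\sigma-1-\sigma p^2)=\cos\phi\sqrt{\frac{4(2\sigma-1)^3}{27\sigma}} .$$
Dividing by $\sigma^2$ gives
$$1-(1+M)I_\lambda\le\Bigl[\tfrac4{27}M\bigl(2-\sqrt{1+M}\bigr)^3\Bigr]^{1/2}.$$
The bracket decreases on $[1,3)$, because its logarithmic derivative is at most $1/M-3/2$. At $M=1$ the right side is less than $0.173$. Hence $(1+M)I_\lambda>0.81$. $\square$
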